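# Summary Automata for Disjunctive Timed Networks, One Guard at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the summary automaton theorem of André, Eichler, Jacobs and Karra for disjunctive timed networks (DTNs), in which identical timed automata (TAs) interact by testing whether another process is in a given location. The theorem assumes that the tested locations have no invariants. It states that the behaviors of $m$ processes in a network of arbitrary size are, up to stuttering, those of $m$ independent copies of one computable TA. Our proof removes the location guards one at a time: the guard location that a lone process can reach first is traded for a lower bound on global time, at the price of one additional process. A single induction then gives the theorem and an algorithm for minimum-time reachability, and the known cutoff follows. The proof covers any number of clocks, finite and infinite computations, and earliest arrival times that are not attained.

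**Keywords:** Timed automata · Parameterized verification · Disjunctive guards · Cutoffs

## 1 Introduction

A protocol designed for arbitrarily many participants describes infinitely many systems. One way to verify all of them is to find a single automaton that behaves exactly like one participant, with the influence of the others built in.

André, Eichler, Jacobs and Karra [2] obtained such an automaton for *disjunctive timed networks* (DTNs). Here all processes run the same timed automaton (TA), and a transition may carry a *location guard*, which requires some other process to be in a specified location. They assume that these guard locations are *persistent*, i.e., have no invariants. Their main theorem [2, Theorem 2] says that each location guard can then be replaced by the requirement that global time has reached the earliest moment at which the network can occupy that location. They also give an algorithm for these moments, so the resulting *summary automaton* can be computed.

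The difficulty is that the earliest way to one guard location may pass other location guards, and so needs helper processes, which need helpers of their own. In this paper we avoid constructing this hierarchy. We remove only the guard location that is reached first, whose helper needs no help. What remains is a DTN of the same kind with one guard location fewer.

**Motivating Example.** Consider an automaton with one clock $x$, initial location $\hat q$, no invariants, and the transitions below, where brackets denote location guards:

$$\hat q\xrightarrow{x>1}a,\qquad \hat q\xrightarrow{x\ge5}b,\qquad \hat q\xrightarrow{[a]}b,\qquad \hat q\xrightarrow{[b],\ x\leftarrow0}u,\qquad u\xrightarrow{x\ge2}w .$$

A lone process can reach $a$ at any time after $1$, but $b$ only from time $5$ on. We therefore replace $[a]$ by $t>1$, where $t$ measures global time. In the new automaton a lone process reaches $b$ at any time after $1$, so $[b]$ also becomes $t>1$. No location guard is left, and we read off that the network can reach $w$ exactly at the times greater than $3$.

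**Contributions.** For DTNs with persistent guard locations, we provide the following.

1. We prove the summary automaton theorem, including computability, by iterating one elementary lemma (Lemma 2 and Theorem 1). The only external result used is the decidability of reachability in a single TA.
2. We derive the known cutoff of $m+k$ processes, for $m$ observed processes and $k$ guard locations (Corollary 1).
3. We bound the earliest arrival times (Proposition 1). This replaces a bound in [2] that does not hold in general (Example 2). The proof of Theorem 1 needs neither bound.

**Related work.** The closest work is [2], to which both the theorem and the summary automaton are due. Its proof orders the locations by their arrival times in the network, with a rule for ties. It builds one computation in which all reachable guard locations are reached optimally, and from this characterizes the runs of a single process (Lemmas 1 and 2 there). Computability is a second argument, which uses a dedicated zone graph, a time horizon, a further induction for soundness, and a worklist algorithm (Lemmas 3 and 4 and Algorithm 1 there). The exposition assumes that all minimal times are attained, and remarks that the constructions extend to infima.

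We keep the idea, familiar from Dijkstra's algorithm and used in the algorithm of [2], of settling the earliest location first. Our contribution is to turn it into a transformation of the automaton and to use that as the induction step. The order on locations, the jointly optimal computation, the zone graph and the horizon are then unnecessary. Ties, unattained infima and several observed processes need no separate treatment.

Parking a process in a location to keep a guard enabled is the *flooding* construction of Emerson and Kahlon [8]; see also [4]. Jacobs and Sakr [9] obtained untimed cutoffs in terms of the number of guards. The timed cutoff is due to Spalazzi and Spegni [10], and appears in the form we use as [2, Theorem 1].

Invariants on guard locations are outside our scope. Sufficient conditions for handling them with one clock are given in [2, Section 4]. André, Jacobs, Karra and Sankur [3] later solved the general case for finite local traces, by a more involved region construction that tracks global time.

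**Outline.** Section 2 fixes the model. Section 3 contains the whole proof of the theorem. Section 4 derives the cutoff and the time bound, and Section 5 concludes.

## 2 Preliminaries

We use the model of [2], but record the dates of steps instead of the delays between them. A *clock constraint* over a finite set $C$ of clocks is a conjunction of atoms $x\sim e$ and $x\sim y+e$, with $x,y\in C$, $e\in\mathbb N$ and ${\sim}\in\{<,\le,=,\ge,>\}$. The empty conjunction is $\top$.

**Guarded Timed Automaton (gTA).** A gTA $A=(Q,\hat q,C,\mathcal T,\mathit{Inv})$ has finitely many locations $Q$, an initial location $\hat q$, clocks $C$, finitely many transitions $\mathcal T$, and a clock constraint $\mathit{Inv}(q)$ for each location $q$. A transition $(q,\varphi,r,\gamma,q')$ leads from $q$ to $q'$, has the clock constraint $\varphi$, resets the clocks in $r\subseteq C$, and has the location guard $\gamma\in Q\cup\{\top\}$. Every location $q$ has a *stuttering* transition $(q,\top,\emptyset,\top,q)$.

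A transition is *guarded* if $\gamma\ne\top$, and $\gamma$ is then a *guard location*. A *TA* is a gTA without guarded transitions. We say that $A$ has *persistent guard locations* if $\mathit{Inv}(\gamma)=\top$ for every guard location $\gamma$. Other locations may have arbitrary invariants.

We assume that $C$ contains a clock $t$ that is never reset, since adding one has no effect on the behavior. We allow constraints to mention $t$. When we change the guards of a transition, we regard it as the same transition.

**Network of TAs.** The network $A^n$ consists of processes $1,\dots,n$, each with its own copy of the clocks. At date $0$ all processes are in $\hat q$ and all clocks are $0$. A *step* $(d,p,\tau)$ lets time pass until date $d$, and then lets process $p$ take the transition $\tau=(q,\varphi,r,\gamma,q')$. A *computation* of $A^n$ is a finite or infinite sequence of steps with nondecreasing dates, each of which meets two conditions.

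- **(C1)** Throughout the delay, every process satisfies the invariant of its location. At date $d$, process $p$ is in $q$, and its clocks satisfy $\varphi$ before the reset of $r$ and $\mathit{Inv}(q')$ after it.
- **(C2)** If $\gamma\neq\top$, then some process other than $p$ is in $\gamma$ when the step is taken.

Every copy of $t$ shows the current date. The *duration* of a finite computation is its last date, or $0$ if it is empty. We write $\mathcal L(A^n)$ for the set of computations of $A^n$, and we do not require time to diverge.

A computation $\pi'$ *extends* a sequence $\pi$ of steps of processes $1,\dots,n$ if it arises by inserting, in front of each step of $\pi$, finitely many (possibly zero) steps of additional processes. This relation is transitive. If $\pi$ is finite, then $\pi'$ has the same duration and leaves processes $1,\dots,n$ in the same locations.

**Disjunctive Timed Network.** The DTN $A^\infty$ is the family of all $A^n$. To *project* a computation onto $[1,m]$, replace every step of a process $p>m$ by a stuttering step, at the same date, of any of the first $m$ processes. We denote the set of projections of computations of $A^n$ by $\mathcal L|_{[1,m]}(A^n)$, and its union over $n\ge m$ by $\mathcal L|_{[1,m]}(A^\infty)$.

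We write $L\simeq L'$, for *equality up to stuttering*, if each member of either set can be turned into a member of the other by inserting finitely many stuttering steps in front of each of its steps. The language equalities of [2] must also be read up to stuttering, since every move of a helper leaves a stuttering step in the projection.

**Reachability Times.** For a location $q$, let

$$R_A(q)=\{d\in\mathbb R_{\ge0}\mid \text{a finite computation of some } A^n \text{ has duration} \le d \text{ and ends with a process in } q\}.$$

These sets are upward closed, so any two of them are comparable by inclusion. The minimum of $R_A(q)$, if it exists, is the value $\delta^\infty_{min}(q)$ of [2]. Thus computing the sets $R_A(q)$ solves the minimum-time reachability problem.

A *threshold set* is a set $I$ of the form $\emptyset$, $[c,\infty)$ or $(c,\infty)$ with $c\in\mathbb N$. We then write $t\in I$ for the clock constraint $t<0$, $t\ge c$ or $t>c$, respectively.

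**Reachability in a Single TA.** We use the following classical result [1]; see [5] for a treatment with invariants and diagonal constraints. Given a TA $B$, a location $q$ and a clock constraint $\varphi$, it is decidable whether some finite computation of $B^1$ ends in $q$ with clocks satisfying $\varphi$.

## 3 Eliminating Location Guards

### 3.1 Automata without Location Guards

The processes of a network of TAs do not depend on each other: projecting a computation of $B^n$ onto some of its processes gives a computation again. In particular, one process suffices to witness $d\in R_B(q)$.

The next lemma is well known [7], and we include a proof for completeness. The maps it uses are the timed automorphisms of [6].

**Lemma 1.** *For every TA $B$ and location $q$, the set $R_B(q)$ is a threshold set and can be computed.*

*Proof.* Let $f$ be an increasing bijection of $\mathbb R_{\ge0}$ with $f(s+1)=f(s)+1$ for all $s$. Then $f(0)=0$, and $s\sim s'+e$ holds iff $f(s)\sim f(s')+e$, for all $e\in\mathbb N$. The value of a clock is the current date minus the date of its last reset (or $0$), so every atom is such a comparison of two dates. Hence applying $f$ to all dates maps computations to computations.

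For $c\in\mathbb N$, a piecewise linear $f$ can send any point of $(c,c+1)$ to any other. So the upward closed set $R_B(q)$ contains all of this interval or none of it, and is therefore a threshold set.

To compute it, first decide whether $q$ is reachable. If so, test reachability with $t\le0$, $t<1$, $t\le1$, $t<2,\dots$ in turn. A first success at $t\le c$ gives $[c,\infty)$, and a first success at $t<c+1$ gives $(c,\infty)$. ∎

### 3.2 Eliminating One Guard Location

Let $A$ be a gTA with at least one guard location, and let $A^-$ be the TA obtained by deleting its guarded transitions. Choose a guard location $g$ of $A$ for which

$$I=R_{A^-}(g)$$

is largest with respect to inclusion, breaking ties arbitrarily. Let $A'$ be obtained from $A$ by replacing every location guard $g$ with $\top$ and adding $t\in I$ to the clock constraints of those transitions. By Lemma 1, $A'$ is a gTA and can be computed from $A$.

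**Lemma 2 (Elimination).** *If $A$ has persistent guard locations, then for all $n\ge1$:*

1. *$R_A(g)=I$;*
2. *every computation of $A^n$ is a computation of $(A')^n$;*
3. *every computation of $(A')^n$ extends to a computation of $A^n$ or $A^{n+1}$.*

*Proof.* (1) Clearly $I\subseteq R_A(g)$. Conversely, take a computation witnessing $d\in R_A(g)$, and consider its shortest prefix, possibly empty, after which some guard location $h$ is occupied. By (C2), this prefix has no guarded step. Hence $d\in R_{A^-}(h)\subseteq I$.

(2) If a step at date $d$ has location guard $g$, then the steps before it witness $d\in R_A(g)=I$. So the added constraint holds.

(3) Let $\pi$ be a computation of $(A')^n$. Read in $A$, it can only violate (C2), and only at steps with location guard $g$. If there is no such step, we are done. Otherwise the first one has a date $d\in I$, so some computation $\rho$ of a single copy of $A^-$ has duration at most $d$ and ends in $g$.

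Give the steps of $\rho$ to a new process $n+1$. Insert them in order, each in front of the first step of $\pi$ with an equal or later date. This only subdivides delays, so the old processes behave as before and keep their witnesses for (C2). The new process takes no guarded step. It satisfies (C1) along $\rho$, and also afterwards because $\mathit{Inv}(g)=\top$. It enters $g$ before the first step with location guard $g$ and never leaves, so (C2) now holds at all such steps. ∎

### 3.3 The Summary Automaton

The *summary automaton* $\hat A$ is obtained from $A$ by replacing every location guard $\gamma\neq\top$ with $\top$ and adding the constraint $t\in R_A(\gamma)$ to its transition. Part (a) below shows that this is a TA.

This is the automaton of [2]. If $R_A(\gamma)$ has a minimum, the added constraint is $t\ge\delta^\infty_{min}(\gamma)$. If $\gamma$ is unreachable, the transition is disabled, which has the same effect as deleting it.

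**Theorem 1 (Summary Automaton).** *Let $A$ be a gTA with $k$ guard locations, all persistent.*

- **(a)** *Every $R_A(q)$ is a threshold set. These sets, and hence $\hat A$, can be computed from $A$.*
- **(b)** *For all $n\ge1$, every computation of $A^n$ is a computation of $\hat A^n$, and every computation of $\hat A^n$ extends to a computation of $A^{n'}$ for some $n'\le n+k$.*
- **(c)** *For all $m\ge1$, we have $\mathcal L|_{[1,m]}(A^\infty)\simeq\mathcal L(\hat A^m)$.*

*Proof.* We prove (a) and (b) by induction on $k$. If $k=0$, then $\hat A=A$ and (a) is Lemma 1.

If $k>0$, then $A'$ has $k-1$ guard locations, all persistent, so the induction hypothesis applies to it. Items 2 and 3 of Lemma 2 give $R_{A'}=R_A$, which proves (a). Together with item 1, this shows that $A'$ and $A$ have the same summary automaton. Statement (b) for $A$ now follows by composing (b) for $A'$ with items 2 and 3.

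For (c), a computation of $A^n$ with $n\ge m$ is a computation of $\hat A^n$. Since $\hat A$ is a TA, its projections lie in $\mathcal L(\hat A^m)$. Conversely, extend a computation of $\hat A^m$ as in (b) and project it back onto $[1,m]$. This only inserts stuttering steps. ∎

The induction is also the algorithm: replace $A$ by $A'$ until no guard location is left, and apply Lemma 1 to the result. This takes at most $k(k+1)/2+|Q|$ applications of Lemma 1, each to a single TA with the locations and clocks of $A$.

**Example 1.** In the motivating example, the summary automaton can move to $u$ at date $3/2$. Undoing the elimination of $b$ inserts a second process that moves to $b$ first. Undoing the elimination of $a$ inserts a third process that moves to $a$ before that. The sets $R_A(a)$ and $R_A(b)$ both equal $(1,\infty)$, so they neither have a minimum nor reveal which helper depends on the other. The proof needs neither piece of information.

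## 4 Cutoffs and Time Bounds

**Cutoffs.** Each elimination costs at most one process, which gives the cutoff of [10] and [2, Theorem 1].

**Corollary 1.** *If $A$ has $k$ guard locations, all persistent, then $\mathcal L|_{[1,m]}(A^\infty)\simeq\mathcal L|_{[1,m]}(A^{m+k})$ for all $m\ge1$.*

*Proof.* The right-hand set is contained in the left-hand one. A member of the left-hand set is a computation of $\hat A^m$, and so extends to a computation of $A^{n'}$ with $n'\le m+k$. If $n'<m+k$, add processes that copy each step of process $1$ immediately before it is taken. The copies satisfy (C1) as process $1$ does, and use its witnesses for (C2). Now project onto $[1,m]$. ∎

**Time Bounds.** Let $\mathit{UG}(A)$ be $A$ with all location guards replaced by $\top$. Lemma 3 of [2] bounds the earliest arrival times in $A^\infty$ by $(k+1)\,\delta_{max}$, where $\delta_{max}$ is the largest finite earliest arrival time in $\mathit{UG}(A)$. This can fail, because a fastest path of $\mathit{UG}(A)$ may be unusable in the network.

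**Example 2.** Take two locations without invariants, and the transitions $\hat q\xrightarrow{[a]}a$ and $\hat q\xrightarrow{x\ge1}a$. Then $\delta_{max}=0$. However, the first process to enter $a$ must use the second transition, so $R_A(a)=[1,\infty)$.

A valid bound follows from the region graph [1, 5]. Suppose that the constraints of $A$ do not mention $t$. Let $N$ be the number of pairs of a location and a region of $\mathit{UG}(A)$ over $C\setminus\{t\}$, with regions refined by the diagonal atoms of $A$.

Region equivalence is a time-abstract bisimulation. So a location that is reachable from some configuration is reachable from it along a simple path of the region graph. Each edge of this path is a discrete transition or a delay of at most $1$ into the next region, so the location is reached within time $N$. The same holds after deleting transitions.

**Proposition 1.** *Let $A$ have $k$ guard locations, all persistent, and no constraint on $t$. Then every nonempty set computed by the algorithm of Section 3.3, in particular every nonempty $R_A(q)$, has infimum at most $(k+1)(N+1)$.*

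*Proof.* Let $B$ be a TA to which the algorithm applies Lemma 1, and let $c\in\mathbb N$ bound the constants in the constraints added so far. From date $c+1$ on, each added constraint is always true or always false. So from then on $B$ behaves like $\mathit{UG}(A)$ with some transitions deleted.

If a computation of $B$ reaches $q$ later than $c+1$, keep its part up to date $c+1$ and replace the rest by a path of duration at most $N$. Thus a nonempty $R_B(q)$ has infimum at most $c+N+1$. We start with $c=0$, and there are $k$ elimination rounds and one final round. ∎

## 5 Conclusion

For DTNs with persistent guard locations, the summary automaton theorem follows from one observation: the first guard location to be occupied is reached without help. Trading that guard for a constraint on global time keeps the automaton in the same class, so the step can be repeated. Persistence is used only to let the helper of Lemma 2 stay where it has arrived. With invariants on guard locations the helper may be forced to leave, and one needs other methods, such as those of [3].
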